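# Towards Simpler Proofs of Optimality and Suboptimality in Cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorization makes cooperative multi-agent reinforcement learning (MARL) scalable, but it can cost optimality. Ye et al. (2022) show that actor-critic and value-decomposition losses have many local minima, whereas a sequential transformation preserves the optimality guarantee of any single-agent algorithm. We give short, self-contained proofs of these results. The transformation theorem follows from one identity that holds on every trajectory. The value-decomposition theorem, which has the longest original proof, follows from one inequality and the pigeonhole principle. This argument needs no limits and no bound on the parameters, and it raises the number of local minima from $|\mathcal A|^{|\mathcal S|}$ to roughly $(|\mathcal A|^n/2)^{|\mathcal S|}$ for $n$ agents. The hard task is chosen from a fixed family according to the algorithm. We show that, for one-step tasks, this dependence is unavoidable without an extra hypothesis.

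## 1 Introduction

A team of $n$ agents has exponentially many joint actions, so practical MARL algorithms factorize what they learn. Actor-critic methods use a product of individual policies. Value-decomposition methods, such as QPLEX (Wang et al., 2021), tie a joint Q-function to local ones through the Individual-Global-Max (IGM) principle (Son et al., 2019).

Ye et al. (2022) present three main results, whose numbering we keep. Theorems 3.1 and 3.2 exhibit local minima for these two classes of methods. Theorem 4.1, the main theorem of their framework, says that optimality is preserved when the agents' choices are unfolded into consecutive steps of a single-agent problem.

Most of the technical work lies in Theorem 3.2. Its proof fixes a reward and writes down Q-tables with tied maxima. It must then force the network to break every tie in a prescribed way. To do so, it perturbs the tables and extracts a convergent subsequence of parameters, which needs a boundedness hypothesis absent from the statement. Minimality is then deduced from the argument of a separate proposition about QPLEX.

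We let the network break the ties as it likes. Our tables are symmetric, so every way of breaking their ties yields a local minimum of some task. There are far more tables than tasks, and the theorem follows by counting.

For Theorem 4.1, the original proof treats deterministic policies, stochastic policies and the converse direction separately. We compare returns before taking expectations, which covers all three at once and needs no Bellman equation. The gain here is modest: it shortens a known idea (Section 2.3). The new argument of this paper is the one for Theorem 3.2.

## 2 Preliminaries & Related Work

### 2.1 RL Models

A multi-agent MDP (MMDP) is a tuple $\mathcal M=(\mathcal S,\mathcal A,P,r,\gamma,s_0,n)$ with bounded reward $r$ and discount $\gamma<1$. An MDP is the case $n=1$. Each agent has $m=|\mathcal A|$ actions, and $\boldsymbol a\in\mathcal A^n$ denotes a joint action. The state space is finite, except in Section 4, where any measurable space is allowed.

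A joint policy $\boldsymbol\pi(\cdot|s)$ is a distribution on $\mathcal A^n$ for each state. It is *decentralized* if these distributions are products. Its value is $\mathcal J_{\mathcal M}(\boldsymbol\pi)=\mathbb E\sum_{t\ge0}\gamma^t r(s_t,\boldsymbol a_t)$, and $\mathcal J^*_{\mathcal M}$ is the supremum over joint policies. A task is *one-step* if only the first reward counts.

### 2.2 Policy and Value Factorization

An actor-critic method uses a product of policies $\pi_{\theta_i}$, each differentiable in a Euclidean parameter $\theta_i$. The $\theta_i$ are differentiable functions of a possibly shared parameter $\Theta$. The actor loss is $-\mathcal J_{\mathcal M}$.

A *value decomposition* assigns to each parameter $\Theta$ a joint table $Q_\Theta:\mathcal S\times\mathcal A^n\to\mathbb R$ and local tables $Q_{i,\Theta}:\mathcal S\times\mathcal A\to\mathbb R$. These are continuous in $\Theta$ and satisfy IGM:

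$$\prod_{i=1}^n\arg\max Q_{i,\Theta}(s,\cdot)\ \subseteq\ \arg\max Q_\Theta(s,\cdot)\qquad\text{for all }s. \tag{1}$$

The joint actions on the left are called *greedy*. The decomposition is *complete* if every joint table equals $Q_\Theta$ for some $\Theta$.

Continuity and the inclusion (1) are both used in the proof of Ye et al., and their revised version states IGM in this form. Equality of sets would be incompatible with completeness, as the XOR game of Fu et al. (2022) shows.

Fix a data distribution $\mathcal D$ of full support on $\mathcal S\times\mathcal A^n$, and put $\langle f,g\rangle=\mathbb E_{\mathcal D}[fg]$. In a one-step task the TD target is the reward, so the TD loss is

$$\mathcal L_r(\Theta)=\tfrac12\|Q_\Theta-r\|^2 .$$

### 2.3 Earlier Arguments

Unfolding a joint action into its components goes back to Bertsekas & Tsitsiklis (1996, Section 6.1.4) and is also used by Metz et al. (2017). Bertsekas (2019, Section 1.3) justifies it for deterministic finite-horizon policies by observing that both problems offer the same choices and costs. Our proof of Theorem 4.1 carries out that observation for discounted, randomized policies. Majeed & Hutter (2021, Theorem 4.6) obtain the same rescaling of optimality gaps by relating the value functions of the two problems. Related equivalences appear in Peralez et al. (2025, Theorem 1) and Matsunaga et al. (2026, Theorem D.1).

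For Theorem 3.2 we retain two ideas of Ye et al.: minimize the loss with the greedy policy held fixed, and use ties that IGM forces the local tables to break strictly. We add the symmetric tables and the count. Their revised version already lets the task depend on the algorithm (its Theorem 4.2, stated without a count). Our comparisons concern the proofs in the original version, and we have not compared with the appendix of the revision. Tao et al. (2026) study suboptimal stable points of particular architectures.

## 3 Suboptimality of Factorized Algorithms: Local Minima by Counting

**Actor-critic algorithms.** We include the first result for completeness.

**Theorem 3.1.** *Every parameter representing a Nash equilibrium is a stationary point of the actor loss. For each $m\ge3$, there is a one-step MMDP with at least $m$ deterministic and infinitely many stochastic decentralized policies such that every parameter representing one of them is a local minimum of the actor loss.*

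**Value-decomposition algorithms.** Let $n,m\ge2$. Our family has one one-step task for each map $\boldsymbol b:\mathcal S\to\mathcal A^n$. It rewards a single joint action in each state:

$$r_{\boldsymbol b}(s,\boldsymbol a)=\frac{\mathbf 1[\boldsymbol a=\boldsymbol b(s)]}{\mathcal D(s,\boldsymbol b(s))}.$$

For uniform $\mathcal D$, the denominator is a constant. Let

$$d=m^n-1-n(m-1)$$

be the number of joint actions that differ from a given one in at least two coordinates.

**Theorem 3.2.** *For every complete value decomposition, the TD loss of some task $r_{\boldsymbol b}$ has at least $(1+d/2)^{|\mathcal S|}$ local minima with pairwise different greedy policies. At most one of them is a global minimum.*

Unless $n=m=2$, we have $d\ge\binom n2(m-1)^2\ge2(m-1)$. The count is then at least $|\mathcal A|^{|\mathcal S|}$, so these tasks form a family of the kind asserted by Ye et al.

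Table 1 shows the idea. The proofs of both theorems are in Appendix A.1.

*Table 1: Two tasks and one Q-table, up to scale, with uniform data. A network representing $q$ has exactly one greedy action, and it lies on the diagonal. The network is at a local minimum for the task that rewards the other diagonal action.*

| First task | Table $q$ | Second task |
|:-:|:-:|:-:|
| $\begin{pmatrix}2&0\\0&0\end{pmatrix}$ | $\begin{pmatrix}1&0\\0&1\end{pmatrix}$ | $\begin{pmatrix}0&0\\0&2\end{pmatrix}$ |

The original proof aims at a single one-step task that is hard for all decompositions. Under its boundedness hypothesis, every task in our family has this property. Without an extra hypothesis, no one-step task does.

**Proposition 3.1.**

*(i) Suppose that the parameter set is closed in $\mathbb R^p$ and that every bounded set of joint tables is represented by a bounded set of parameters. Then the TD loss of every $r_{\boldsymbol b}$ has at least $(1+d)^{|\mathcal S|}\ge|\mathcal A|^{|\mathcal S|}$ local minima with pairwise different greedy policies.*

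*(ii) For every one-step task $r$, there is a complete value decomposition with parameter set $\mathbb R^p$ such that $Q_\Theta=r$ at every local minimum of $\mathcal L_r$.*

This proposition is proved in Appendix A.3. None of the three theorems depends on it.

## 4 Optimality of the Sequential Transformation

**Definition 4.1** (Sequential transformation; Ye et al., 2022). *The MDP $\Gamma(\mathcal M)$ has states $(s,a_{<k})$ for $1\le k\le n$, action set $\mathcal A$, initial state $s_0$ and discount $\gamma^{1/n}$. For $k<n$, action $a_k$ pays $0$ and leads to $(s,a_{\le k})$. For $k=n$, it pays $r(s,\boldsymbol a)$ and leads to $s'\sim P(\cdot|s,\boldsymbol a)$.*

Given a single-agent algorithm $\mathfrak A$, the algorithm T-$\mathfrak A$ runs it on $\Gamma(\mathcal M)$, which it simulates exactly by collecting $n$ actions before each call to $\mathcal M$. It converts the output $\eta$ into the joint policy

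$$\eta_{\rm jt}(\boldsymbol a|s)=\prod_{k=1}^n\eta(a_k\,|\,s,a_{<k}). \tag{2}$$

If $\eta$ is deterministic, then $\eta_{\rm jt}(\cdot|s)$ is a point mass, so $\eta_{\rm jt}$ is decentralized. Otherwise it is the communicated policy of Ye et al.

**Theorem 4.1** (Optimality is preserved). *Let $0<\gamma<1$ and $c=\gamma^{(n-1)/n}$. Every policy $\eta$ on $\Gamma(\mathcal M)$ satisfies*

$$\mathcal J^*_{\Gamma(\mathcal M)}-\mathcal J_{\Gamma(\mathcal M)}(\eta)=c\,\big(\mathcal J^*_{\mathcal M}-\mathcal J_{\mathcal M}(\eta_{\rm jt})\big).$$

*In particular, if $\mathfrak A$ always finds an optimal policy of an MDP, then T-$\mathfrak A$ always finds an optimal policy of an MMDP.*

The proof is in Appendix A.2. The identity holds for every output and every $s_0$, so it also transfers approximate, asymptotic and high-probability guarantees.

The condition $\gamma>0$ is implicit in the original proof and is necessary: for $\gamma=0$ and $n\ge2$, every policy on $\Gamma(\mathcal M)$ has value zero. One-step tasks are covered by taking $\gamma>0$ and adding an absorbing state with zero reward.

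## 5 Conclusion

The sequential transformation preserves optimality because it multiplies every return by the same positive constant and loses no policy. A complete value decomposition has many local minima because it must break ties, and each way of breaking them traps it on some task. The second fact concerns the TD loss itself. It does not say how often training reaches these minima, particularly when the gradient is modified.

## References

- Bertsekas, D. (2019). Multiagent rollout algorithms and reinforcement learning. arXiv:1910.00120.
- Bertsekas, D. and Tsitsiklis, J. (1996). *Neuro-Dynamic Programming*. Athena Scientific.
- Fu, W., Yu, C., Xu, Z., Yang, J. and Wu, Y. (2022). Revisiting some common practices in cooperative multi-agent reinforcement learning. arXiv:2206.07505.
- Majeed, S. J. and Hutter, M. (2021). Exact reduction of huge action spaces in general reinforcement learning. arXiv:2012.10200.
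- Matsunaga, D. E., Na, J., Guntara, T. W., Sanner, S., Poupart, P., Lee, J. and Kim, K.-E. (2026). ACPO: Agent-chained policy optimization for multi-agent reinforcement learning. arXiv:2606.30072.
- Metz, L., Ibarz, J., Jaitly, N. and Davidson, J. (2017). Discrete sequential prediction of continuous actions for deep RL. arXiv:1705.05035.
- Peralez, J., Delage, A., Castellini, J., Cunha, R. F. and Dibangoye, J. S. (2025). Optimally solving simultaneous-move Dec-POMDPs: The sequential central planning approach. arXiv:2408.13139.
- Son, K., Kim, D., Kang, W. J., Hostallero, D. and Yi, Y. (2019). QTRAN: Learning to factorize with transformation for cooperative multi-agent reinforcement learning. *ICML*.
- Tao, L., Wang, Y., Jing, H., Fu, J., Kang, M., Chen, S. and Zheng, N. (2026). Breakthrough the suboptimal stable point in value-factorization-based multi-agent reinforcement learning. arXiv:2604.05297.
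- Wang, J., Ren, Z., Liu, T., Yu, Y. and Zhang, C. (2021). QPLEX: Duplex dueling multi-agent Q-learning. arXiv:2008.01062.
- Ye, J., Li, C., Wang, J. and Zhang, C. (2022). Towards global optimality in cooperative MARL with sequential transformation. Revised as *Towards global optimality in cooperative MARL with the Transformation And Distillation framework*, arXiv:2207.11143.

## A Appendix

### A.1 Suboptimality of Factorized Algorithms

*Proof of Theorem 3.1.* The first claim is proved as in Ye et al. At an equilibrium, each $\theta_i$ maximizes $\mathcal J$ with the others fixed. All partial gradients therefore vanish, and so does $\nabla_\Theta\mathcal J$ by the chain rule.

For the second claim, take two agents with $\mathcal A=\{1,\dots,m\}$, and give action $a$ the label $\max(a,2)$. Pay $k$ if both actions have label $k$, and $0$ if the labels differ. Fix a label $k$, and let $x,y$ be the probabilities that the two agents choose another label. Whenever $y\le k/(k+m)$,

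$$\mathcal J\le k(1-x)(1-y)+mxy=k-ky-x\big(k-(k+m)y\big)\le k.$$

So every policy with $x=y=0$ is a local maximum of $\mathcal J$, and by continuity so is every parameter representing it. These policies include the $m$ pairs $(a,a)$ and all pairs of mixtures of actions $1$ and $2$. ∎

*Proof of Theorem 3.2.* A *pattern* $E$ assigns to each state a set $E_s$ consisting either of one joint action, or of two that differ in at least two coordinates. There are $\big(m^n(1+d/2)\big)^{|\mathcal S|}$ patterns. For each, use completeness to choose any parameter $\Theta_E$ whose joint table is

$$q_E(s,\boldsymbol a)=\frac{\mathbf 1[\boldsymbol a\in E_s]}{\mathcal D(\{s\}\times E_s)}.$$

By (1), the greedy actions at $s$ form a product set inside $E_s$. A product set with more than one element contains two that differ in exactly one coordinate. Hence there is a unique greedy action $\boldsymbol\pi(s)$. Define $\boldsymbol b$ by $E_s=\{\boldsymbol\pi(s),\boldsymbol b(s)\}$.

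By continuity, $\boldsymbol\pi$ remains greedy for all $\Theta$ near $\Theta_E$. For such $\Theta$, (1) gives $Q_\Theta(s,\boldsymbol\pi(s))\ge Q_\Theta(s,\boldsymbol b(s))$, and so

$$\langle Q_\Theta,\,q_E-r_{\boldsymbol b}\rangle=\sum_s\Big(\mathbb E_{\mathcal D}\big[Q_\Theta\,\big|\,\{s\}\times E_s\big]-Q_\Theta(s,\boldsymbol b(s))\Big)\ge0 .$$

Equality holds at $\Theta_E$, since $q_E(s,\cdot)$ is constant on $E_s$. Therefore

$$\|Q_\Theta-r_{\boldsymbol b}\|^2-\|q_E-r_{\boldsymbol b}\|^2=\|Q_\Theta-q_E\|^2+2\langle Q_\Theta-q_E,\,q_E-r_{\boldsymbol b}\rangle\ge0,$$

and $\Theta_E$ is a local minimum for the task $r_{\boldsymbol b}$.

There are only $m^{n|\mathcal S|}$ tasks, so some $\boldsymbol b$ arises from at least $(1+d/2)^{|\mathcal S|}$ patterns. Their greedy policies differ, because $\boldsymbol\pi$ and $\boldsymbol b$ determine $E$. Finally, the minimum loss is zero by completeness, and $q_E=r_{\boldsymbol b}$ only when $\boldsymbol\pi=\boldsymbol b$. ∎

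### A.2 Sequential Transformation

*Proof of Theorem 4.1.* Cut a run of $\eta$ on $\Gamma(\mathcal M)$ into blocks of $n$ steps. By Definition 4.1 and (2), the blocks $(s_t,\boldsymbol a_t)$ form a run of $\eta_{\rm jt}$ on $\mathcal M$. Block $t$ pays only at step $nt+n-1$, so the return of the run is

$$\sum_{t\ge0}\gamma^{(nt+n-1)/n}\,r(s_t,\boldsymbol a_t)=c\sum_{t\ge0}\gamma^t r(s_t,\boldsymbol a_t).$$

Hence $\mathcal J_{\Gamma(\mathcal M)}(\eta)=c\,\mathcal J_{\mathcal M}(\eta_{\rm jt})$. Every joint policy has the form (2): take $\eta$ to be its conditional law of $a_k$ given $(s,a_{<k})$, chosen arbitrarily after prefixes of probability zero. Since $c>0$, it follows that $\mathcal J^*_{\Gamma(\mathcal M)}=c\,\mathcal J^*_{\mathcal M}$. Subtracting the two equalities proves the theorem. ∎

### A.3 Dependence of the Task on the Algorithm

*Proof of Proposition 3.1(i).* We use the limiting device of Ye et al. Fix $\boldsymbol b$ and any of the $(1+d)^{|\mathcal S|}$ maps $\boldsymbol\pi$ for which $E_s=\{\boldsymbol\pi(s),\boldsymbol b(s)\}$ defines a pattern. Represent the tables $q_E+\frac1k\mathbf 1[\boldsymbol a=\boldsymbol\pi(s)]$ by a bounded sequence $\Theta_k$. By (1), $\boldsymbol\pi$ is greedy at each $\Theta_k$.

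A limit point of this sequence represents $q_E$, and $\boldsymbol\pi$ is still greedy there. Taking it as $\Theta_E$ in Appendix A.1 shows that it is a local minimum for $r_{\boldsymbol b}$ with unique greedy policy $\boldsymbol\pi$. Lastly, $1+d\ge1+(m-1)^2\ge m$. ∎

*Proof of Proposition 3.1(ii).* Give each state its own parameters. The loss is a sum over states, so it suffices to treat one state.

**Construction.** The parameters are the local tables $u_1,\dots,u_n\in\mathbb R^{\mathcal A}$, a vector $z\in\mathbb R^{\mathcal A^n}$, and $y,w\in\mathbb R$. Put

$$g(\boldsymbol a)=\sum_i\big(\max u_i-u_i(a_i)\big),\qquad h(\boldsymbol a)=\max\{0,\ r(\boldsymbol a)-\min(r+g)\}.$$

Let $\mu$ be the second smallest entry of $g$, counted with multiplicity, and define

$$Q(\boldsymbol a)=\max r-\mu+e^y-g(\boldsymbol a)\big(|z_{\boldsymbol a}|+e^w h(\boldsymbol a)\big).$$

This is continuous in the parameters. It satisfies (1), because $g\ge0$ vanishes exactly at the greedy actions.

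For fixed $u$, the represented tables form the set $K_u$ of all $q$ such that

- $\max q>\max r-\mu$;
- $q(\boldsymbol a)=\max q$ whenever $g(\boldsymbol a)=0$;
- $q(\boldsymbol a)<\max q$ whenever $g(\boldsymbol a)h(\boldsymbol a)>0$.

Indeed, $\max q$ determines $y$. Where $g(\boldsymbol a)>0$, we need

$$|z_{\boldsymbol a}|=\frac{\max q-q(\boldsymbol a)}{g(\boldsymbol a)}-e^wh(\boldsymbol a), \tag{3}$$

which is solvable once $w$ is sufficiently negative.

Moreover, tables in $K_u$ close to the current $Q$ are represented by nearby parameters. To see this, decrease $w$ by an arbitrarily small amount. At $q=Q$, the right side of (3) is then positive wherever $h>0$. So (3) remains solvable for all nearby $q\in K_u$, with small changes in $y$ and $z$.

**Completeness.** Given $q$, choose among its maximizers one, $\boldsymbol a^*$, with the largest reward. Let $u_i$ be $T$ times the indicator of $a_i^*$. For large $T$ we have $\mu=T$ and $\min(r+g)=r(\boldsymbol a^*)$. Then $h$ vanishes on all maximizers of $q$, and $q\in K_u$.

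**Descent.** Suppose $Q\ne r$. It suffices to find tables in $K_u$, arbitrarily close to $Q$, with smaller loss.

If $\mu=0$, then $\max Q>\max r$. Lowering all maximal entries of $Q$ by the same small amount stays in $K_u$ and reduces the loss.

If $\mu>0$, there is a unique greedy action $\boldsymbol a^*$. Any other maximizer $\boldsymbol a$ of $Q$ has $h(\boldsymbol a)=0$, so $r(\boldsymbol a)\le\min(r+g)\le r(\boldsymbol a^*)$. For small $t>0$, the table $(1-t)Q+tr$ is therefore still maximized at $\boldsymbol a^*$, and the strict inequalities defining $K_u$ persist. Its loss is $(1-t)^2$ times that of $Q$. ∎
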